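# GUARD CHANNELS AND BISTABILITY IN LOSS NETWORKS WITH ROUTING

Claude

*Autonomous unpublished manuscript*

Antunes, Fricker, Robert and Tibi proved that a loss network whose calls move from node to node has a single equilibrium point in Kelly's regime. This paper determines how much priority can be given to handoffs before their theorem fails. Each node may reserve up to $g$ channels for handoffs, where $g$ is a real number that does not grow with the capacities. When all classes share their dwell time and call duration parameters, uniqueness holds in every network if and only if $g\le 1/2$. For larger $g$, a variational formula gives the critical value of the probability that a call moves before it ends. Below this value every such network has one equilibrium point, and above it some network has two stable ones. When these parameters may depend on the class, any $g>0$ at a single node makes some network bistable. The bistable networks constructed have exponentially large mixing times.

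## 1. Introduction

In the networks of Antunes, Fricker, Robert and Tibi [1], a call holds one channel at one node at a time and follows a Markovian route. It is lost if it reaches a full node. The nodes represent the cells of a wireless network, and the moves are handoffs.

That model treats new calls and handoffs alike. An interrupted call is usually considered worse than a refused one, and the standard remedy is to keep a few *guard channels*, so that a new call is refused when at most $g$ channels are free; see Hong and Rappaport [6]. Randomizing the decision at the threshold gives a meaning to noninteger $g$. This is the limited fractional guard channel policy of Ramjee, Towsley and Nagarajan [10].

*The equilibrium points.* In Kelly's regime, capacities and arrival rates are proportional to a large parameter $N$, and the network is described by a differential equation. The main theorem of [1] states that for $g=0$ this equation has exactly one equilibrium point, whatever the routes and the rates. Here $g$ is fixed, so the reserved fraction of the capacity tends to $0$. The question is whether uniqueness persists.

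*Related work.* Several mechanisms are known to create multiple equilibria in loss networks. One is alternative routing, studied by Gibbens, Hunt and Kelly [3]. Another is the coexistence of different capacity requirements in a mean field limit [2]; see Tibi [11] and Puhalskii [9] for the associated exit times. In Kelly's regime, controlled networks whose calls hold several resources at once can also have several fixed points; see the survey of Zachary and Ziedins [13]. In the present model every call holds exactly one channel and no call is rerouted. Reservation, which removes metastability under alternative routing (Olesker-Taylor [8]), is here its only cause. For guard channels, Haring, Marie, Puigjaner and Trivedi [5] proved uniqueness for the scalar fixed point equation of one representative cell.

The main construction below turns inequalities between moments into a conversion, by rounding to a geometric lattice and applying a positivity theorem for polynomials. This idea comes from Turgut's work on entanglement catalysis [12].

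*Results of the paper.* The *mobility* $\beta$ of a class is the probability that a stay at a node ends with a move and not with the end of the call. A network is *homogeneous* if its classes differ only by their arrival rates and their routing. A constant $\beta^*(g)$ is defined in Section 3 from the behavior of a single node. For networks with at most $g$ guard channels per node, the following results are proved.

1. If $\beta<\beta^*(g)$, or if $g\le1/2$, every homogeneous network has a unique equilibrium point (Theorem 1).
2. If $\beta>\beta^*(g)$, some homogeneous network with finite deterministic routes has two stable equilibrium points (Theorem 2).
3. One has $\beta^*(g)=1$ if and only if $g\le 1/2$. Moreover (Proposition 1),
$$\tfrac{27}{32}\le\beta^*(1)<1,\qquad 0.647<\beta^*(2)<0.652,$$
and $1/2\le\beta^*(g)\le1/2+2^{-g-1}$ for every integer $g\ge3$.
4. Without homogeneity, for every $g>0$ and every mobility $\beta\in(0,1]$, some network with guard channels at only one node has two stable equilibrium points (Theorem 3).

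In cases 2 and 4, the Markov process stays near either point for a time exponential in $N$. Thus the theorem of [1], in its full generality, tolerates no guard channel at all. For homogeneous networks it tolerates exactly half of one.

The networks of Theorems 2 and 3 may be large. Section 4.2 gives a four-node network with three equilibrium points. The case $\beta=\beta^*(g)$ with $g>1/2$ is not decided, and global attraction is not studied.

Section 2 describes the model, Section 3 studies one node, and Section 4 proves the theorems. The proofs rest on:

- a family of distances, indexed by $p\ge1$, that routing does not increase;
- a converse, which shows that if contraction fails strictly for every $p$, then nodes can be assembled into an amplifier;
- an exit time estimate, given in the Appendix.

## 2. The stochastic model

The sets $I$ of nodes and $R$ of classes are finite. Node $i$ has $\lfloor c_iN\rfloor$ channels, with $c_i>0$, and a *guard level* $g_i\ge0$.

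- *Arrivals.* New calls of class $r$ arrive at node $i$ as a Poisson process of rate $Nn_{i,r}$, with $n_{i,r}\ge 0$.
- *Routing.* A class $r$ call ends at rate $\mu_r\ge0$ and moves at rate $\gamma_r>0$. Moves follow a substochastic matrix $p^{(r)}$ with zero diagonal, the missing mass being the probability of leaving the network.
- *Admission.* At a node $i$ with $m$ free channels, a handoff is accepted if $m\ge1$. A new call is accepted with probability $\phi_{g_i}(m)$, where
$$\phi_g(m)=(m-g)^+\wedge1 .$$
A refused call is lost.

A node with $g_i=0$ is called *uncontrolled*. The model of [1] is the case where all nodes are uncontrolled. Class $r$ has *speed* $\nu_r=\gamma_r+\mu_r$ and mobility $\gamma_r/\nu_r$. In a homogeneous network, time is scaled so that $\nu_r=1$ and $\gamma_r=\beta$ for all $r$.

*Notation.* Let $\overline X^N_{i,r}$ be the number of class $r$ calls at node $i$, divided by $N$. Only pairs $(i,r)$ such that class $r$ can reach node $i$ are kept. The process $\overline X^N$ lives in $\mathcal X_c=\{x\ge0:\sum_rx_{i,r}\le c_i\text{ for all }i\}$. Node $i$ is *full* if $\sum_rx_{i,r}=c_i$. Put
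$$h_{i,r}(x)=\gamma_r\sum_jx_{j,r}p^{(r)}(j,i),\qquad d_i(x)=\sum_r\nu_rx_{i,r},$$
and let $n_i$ and $h_i(x)$ be the sums of $n_{i,r}$ and $h_{i,r}(x)$ over $r$.

Consider a node with guard level $g$ and rates $n,h\ge0$, $d>0$. On the fast time scale, its number of free channels is a birth and death process with birth rate $d$ and death rate
$$a(m)=h+n\phi_g(m),\qquad m\ge1 .$$
The triple $(n,h,d)$ is *overloaded* if $n+h>d$. There is then a unique invariant law $\pi$, determined by
$$d\,\pi(m-1)=a(m)\pi(m),\qquad m\ge1. \tag{1}$$
New calls and handoffs are accepted with respective probabilities
$$s=s_g(n,h,d)=\sum_m\pi(m)\phi_g(m),\qquad t=t_g(n,h,d)=1-\pi(0).$$
For $n+h\le d$, set $s=t=1$.

Averaging over the fast variables, as in [1] and Hunt and Kurtz [7], leads to the dynamical system
$$\dot x_{i,r}=n_{i,r}s_i(x)+h_{i,r}(x)t_i(x)-\nu_rx_{i,r}. \tag{2}$$
Here $s_i=t_i=1$ if node $i$ is not full, and otherwise
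$$(s_i(x),t_i(x))=(s_{g_i},t_{g_i})\big(n_i,h_i(x),d_i(x)\big). \tag{3}$$
For uncontrolled nodes this is equation (5) of [1]. An *equilibrium point* is a zero in $\mathcal X_c$ of the right-hand side of (2). No convergence theorem is needed below, since the statements about $\overline X^N$ are proved directly.

**Definition 1.** Let $x^*$ be an equilibrium point and $O$ its set of full nodes. Assume that every $i\in O$ is overloaded and has $h_i(x^*)>0$. For $x$ near $x^*$, let $G(x)$ be the right-hand side of (2), with (3) used for all $i\in O$. Let
$$E=\Big\{v:\sum_rv_{i,r}=0\text{ for all }i\in O\Big\}.$$
The point $x^*$ is *stable* if all eigenvalues of $DG(x^*)$ on $E$ have negative real parts.

By Lemma 1(a) below, $G$ is smooth and takes its values in $E$. A solution of (2) started near $x^*$ fills the nodes of $O$ at a rate bounded below, and then solves $\dot x=G(x)$ in $x^*+E$. A stable point is therefore asymptotically stable in the usual sense.

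## 3. The critical mobility

**Lemma 1** (Acceptance probabilities).

(a) *The functions $s$ and $t$ are continuous, homogeneous of degree $0$, and rational in the overloaded region. They satisfy $0<s\le t\le1$ and*
$$ns+ht=d\wedge(n+h). \tag{4}$$

(b) *They are nonincreasing in $h$ and nondecreasing in $d$.*

(c) *Let $g,n,h>0$ and $n+h>d$. For any real $\dot d$, the derivatives $\dot s$ and $\dot t$ in the direction $(0,1,\dot d)$ are not both zero.*

*Proof.* In the overloaded region, put $\kappa=(n+h)/d-1$, $k=\lceil g\rceil$ and $w_m=\prod_{j=m+1}^k(a(j)/d)$. By (1),
$$\pi(m)=\frac{\kappa w_m}{1+\kappa(w_0+\dots+w_k)}\quad(m\le k),\qquad \pi(m)=\frac{\pi(k)}{(1+\kappa)^{m-k}}\quad(m\ge k).$$
So $s$ and $t$ are rational and tend to $1$ as $\kappa\downarrow0$. Summing (1) gives (4), and (a) follows.

Increasing $h$ or decreasing $d$ increases all the ratios $\pi(m-1)/\pi(m)$, and so makes $\pi$ stochastically smaller. This gives (b).

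For (c), let $f(m)$ be the derivative of $\log\pi(m)$ in the given direction. Then $\sum\pi(m)f(m)=0$ and
$$f(m)-f(m-1)=\dot d/d-1/a(m).$$
Since $a$ is nondecreasing and not constant, $f$ is convex and not identically zero. Suppose that $\dot t=0$, that is, $f(0)=0$. As $f$ takes both signs, convexity gives $f(1)<0$ and an index $m_0$ such that $f\le0$ on $[1,m_0)$ and $f>0$ on $[m_0,\infty)$. Hence
$$\dot s=\sum_{m\ge1}\pi(m)f(m)\big(\phi_g(m)-\phi_g(m_0)\big)$$
is a sum of nonnegative terms. Since $\phi_g(1)<1$, either the first term or all terms with large $m$ are positive. Thus $\dot s>0$. □

For an overloaded triple with $h>0$, define
$$\sigma=-h\,\partial_h\log s,\qquad \tau=-h\,\partial_h\log t,\qquad z=ht/d .$$
The number $z$ is the share of handoffs in the accepted traffic. Differentiating (4) gives
$$z(1-\tau)=(1-z)\sigma,\qquad\text{that is,}\qquad 1-\tau=(1-z)(1+\sigma-\tau). \tag{5}$$
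Together with Lemma 1(b), this shows that $\sigma\ge0$ and $0\le\tau\le1$. If $n=0$, then $t=d/h$ and $z=\tau=1$.

**Lemma 2.** *For an overloaded triple with $h>0$:*

(a) *if $g\le1$, then $1-\tau\le(1-z)(1+gz)$;*

(b) *for every $g$, one has $\tau\ge z^{\lceil g\rceil+1}$.*

*If $d=1$, $h\in(0,1)$ is fixed and $n\downarrow1-h$, then $t\to1$ and $z\to h$. In this limit (a) becomes an equality, and so does (b) when $g$ is an integer.*

*Proof.* One may take $d=1$, so that $\kappa=n+h-1$. For $g\le1$, one has $t/s=(1+\kappa)/(1+(1-g)\kappa)$. Hence
$$\sigma-\tau=\frac{gh}{(1+\kappa)(1+(1-g)\kappa)}\le\frac{gh}{n+h}\le gz,$$
where the last step uses $(n+h)t\ge ns+ht=1$. Both inequalities become equalities as $\kappa\downarrow0$. By (5), this proves all the assertions for $g\le1$.

For $g>1$, argue by induction on $k=\lceil g\rceil$. Let $t_1,\tau_1,z_1$ refer to the same triple with guard level $g-1$. The corresponding invariant law is $\pi$ conditioned on $m\ge1$ and shifted by one. Since $\pi(0)=h\pi(1)$,
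$$1-t=z(1-t_1),\qquad 1/t=1+h(1-t_1),\qquad \tau=z(1-t_1+t_1\tau_1).$$
The first two identities give $t\ge t_1$ and $1-z=t(1-z_1)$. Therefore $z\le1-t_1+t_1z_1$, and by convexity and the induction hypothesis,
$$z^k\le1-t_1+t_1z_1^k\le1-t_1+t_1\tau_1=\tau/z .$$
In the stated limit $t_1\to1$, so that $\lim\tau=h\lim\tau_1$. □

Suppose that the handoff traffic is divided into streams whose rates receive small relative perturbations. Let $U$ be the perturbation of a stream chosen with probability proportional to its rate. To first order, the accepted part of this stream is perturbed by $U-\tau\mathbb EU$, and the accepted new traffic by $-\sigma\mathbb EU$. The next definition measures the resulting gain.

**Definition 2.** For $p\ge1$, let
$$K_g(p)=\sup\frac{t\,\mathbb E|U-\tau\mathbb EU|^p+(ns/h)\,|\sigma\mathbb EU|^p}{\mathbb E|U|^p}. \tag{6}$$
The supremum is over guard levels in $[0,g]$, overloaded triples with $h>0$, and nonzero real random variables $U$ with finitely many values. The *critical mobility* is
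$$\beta^*(g)=\frac{1}{\inf_{p\ge1}K_g(p)} .$$

**Proposition 1** (Values of the critical mobility). *One has $K_g(p)\ge1$ and $1/2\le\beta^*(g)\le1$. Moreover:*

(a) *if $g\le1/2$, then $K_g(2)=1$ and $\beta^*(g)=1$;*

(b) *if $g>1/2$, then $\beta^*(g)<1$;*

(c) *if $1/2\le g\le1$, then $\beta^*(g)\ge27g/(4(1+g)^3)$;*

(d) *$0.647<\beta^*(2)<0.652$, and $\beta^*(g)\le1/2+2^{-g-1}$ for integers $g\ge3$.*

*Proof.* Taking $n=0$ and $h\downarrow d$ gives
$$K_g(p)\ge\mathbb E|U-\mathbb EU|^p/\mathbb E|U|^p .$$
Let $V$ equal $2$ with probability $1/3$ and $-1$ otherwise, so that $\mathbb EV=0$, and take $U=V+b$. The choice $b=0$ gives $K_g(p)\ge1$. The derivative of $\mathbb E|V+b|^p$ at $b=0$ is $p(2^{p-1}-2)/3$, so
$$K_g(p)>1\qquad\text{for }p\ne2. \tag{7}$$
The choice $b=-1/2$ gives $K_g(p)\ge(4/3)^p/3$. As a supremum of continuous functions, $K_g$ is lower semicontinuous, so its infimum is attained.

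By (5), $(ns/h)\sigma=t(1-\tau)$. For $p=1$, the quotient in (6) is thus at most $t(1+\tau)+t(1-\tau)\le2$. Hence $\beta^*(g)\ge1/2$. For $p=2$, the quotient equals
$$\frac{t}{\mathbb EU^2}\Big(\operatorname{Var}U+\frac{(1-\tau)^2}{1-z}(\mathbb EU)^2\Big), \tag{8}$$
the second term being absent if $z=1$. For $g\le1$, Lemma 2 gives
$$K_g(2)=\max_{0\le z\le1}(1-z)(1+gz)^2 .$$
This maximum is $1$ if $g\le1/2$. If $1/2<g\le1$, it is attained at $z=(2g-1)/(3g)$ and equals $4(1+g)^3/(27g)>1$. This proves (a) and (c). Since $K_g$ is nondecreasing in $g$, (b) follows from (7).

By (8) and Lemma 2(b),
$$K_2(2)\le\max_{0\le z\le1}(1-z)(1+z+z^2)^2<1.545,$$
the maximum being at $z=(1+\sqrt{21})/10$. Hence $\beta^*(2)>0.647$.

For the upper bounds, let $g$ be an integer and take $U=1$ in the limit of Lemma 2. For every $h\in(0,1)$ and $p\ge1$,
$$K_g(p)\ge A\,(A^{p-1}+B^{p-1}),\qquad A=1-h^{g+1},\quad B=\frac{Ah}{1-h}.$$
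For $g=2$ and $h=0.601$, one has $A>0.7829$ and $A^2B^3>1$. The weighted mean inequality $x+y\ge5(x^2y^3/108)^{1/5}$ gives $K_2(p)\ge5A/108^{1/5}>1.534$. Hence $\beta^*(2)<0.652$.

For $g\ge3$, choose $h^{g+1}=1/(2^g+1)$, so that $A=1/(1+2^{-g})$. Then $AB\ge(2hA)^2$ and
$$(2hA)^{g+1}=2A^{g+2}\ge2e^{-(g+2)2^{-g}}\ge2e^{-5/8}>1 .$$
Thus $AB\ge1$, and $K_g(p)\ge2A$ for all $p$. □

## 4. Equilibrium points

### 4.1. Characterization and uniqueness

Consider a homogeneous network. A full node has $d_i=c_i$. By (4), the equilibrium points are therefore the fixed points of the map $\Phi:\mathcal X_c\to\mathcal X_c$ given by
$$\Phi_{i,r}(x)=n_{i,r}\,s_{g_i}(n_i,h_i(x),c_i)+h_{i,r}(x)\,t_{g_i}(n_i,h_i(x),c_i).$$
Brouwer's theorem provides at least one. For nonnegative vectors, let
$$D_p(y,y')=\sum_j\big|y_j^{1/p}-(y_j')^{1/p}\big|^p .$$
This is the $p$th power of Matusita's distance, which is Hellinger's distance when $p=2$.

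**Lemma 3** (Contraction). *If all guard levels are at most $g$, then*
$$D_p(\Phi(x),\Phi(x'))\le\beta K_g(p)\,D_p(x,x').$$

*Proof.* Write $\mathbf h_i=(h_{i,r}(x))_r$ and $\mathbf h_i'=(h_{i,r}(x'))_r$. The function $(y,y')\mapsto|y^{1/p}-(y')^{1/p}|^p$ is positively homogeneous of degree one, and it is subadditive by Minkowski's inequality. Since the matrices $p^{(r)}$ are substochastic,
$$\sum_iD_p(\mathbf h_i,\mathbf h_i')\le\beta D_p(x,x'). \tag{9}$$
Let $\psi_i(\mathbf h)=(n_is,(h_rt)_r)$, with $s$ and $t$ evaluated at $(n_i,\sum_rh_r,c_i)$. The same two properties give
$$D_p(\Phi(x),\Phi(x'))\le\sum_iD_p\big(\psi_i(\mathbf h_i),\psi_i(\mathbf h_i')\big). \tag{10}$$
Dropping the index $i$, it remains to prove that
$$D_p(\psi(\mathbf h),\psi(\mathbf h'))\le K_g(p)D_p(\mathbf h,\mathbf h'). \tag{11}$$

Assume $\mathbf h\ne\mathbf h'$, and discard the coordinates where both vectors vanish. Join them by the path
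$$h_r(\theta)=\big((1-\theta)h_r^{1/p}+\theta (h_r')^{1/p}\big)^p,\qquad0\le\theta\le1 .$$
For $0<\theta<1$, let $u_r$ be the logarithmic derivative of $h_r(\theta)$. Then $\sum_rh_r(\theta)|u_r|^p=p^pD_p(\mathbf h,\mathbf h')$. Let $U$ take the value $u_r$ with probability proportional to $h_r(\theta)$.

Where the node is overloaded, the $p$th power of the $\ell^p$ speed of the curve $\psi(\mathbf h(\theta))^{1/p}$ equals $D_p(\mathbf h,\mathbf h')$ times the quotient in (6). The remaining values of $\theta$ form an interval, because $\sum_rh_r(\theta)$ is convex. On this interval $\psi(\mathbf h)=(n,\mathbf h)$, and the quotient is replaced by $1\le K_g(p)$. Integrating the speed proves (11). □

**Theorem 1** (Uniqueness). *Consider a homogeneous network with mobility $\beta$ and guard levels at most $g$. If $\beta<\beta^*(g)$, or if $g\le1/2$, it has exactly one equilibrium point.*

*Proof.* If $\beta<\beta^*(g)$, then $\beta K_g(p)<1$ for some $p$, and Lemma 3 applies. By Proposition 1(a), only the case $g\le1/2$, $\beta=1$ remains.

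Let $x$ and $x'$ be fixed points and take $p=2$. By (9) and (10), inequality (11) is an equality at every node. By (8) and Lemma 2(a), the quotient in (6) is at most $t<1$. Hence (11) is strict whenever $\mathbf h\ne\mathbf h'$ and one end of the path is overloaded. At each node, therefore, either $\mathbf h_i=\mathbf h_i'$ or neither end is overloaded. In both cases $x$ and $x'$ have the same acceptance probabilities $(s_i,t_i)$, so both solve the linear system
$$x_{i,r}=\Big(n_{i,r}\frac{s_i}{t_i}+\sum_jx_{j,r}p^{(r)}(j,i)\Big)t_i .$$
Proposition 3 of [1] states that, for $t\in(0,1]^I$, such a system has at most one nonnegative solution supported on the nodes that each class can reach. The entrance rates $n_{i,r}s_i/t_i$ have the same support as $n_{i,r}$, so $x=x'$. □

### 4.2. An example with four nodes

Take four nodes with $c_i=1$ and $g_i=3$, and two classes with speed $1$ and mobility $\beta=2/3$. The first class enters at each of the nodes $1$ and $2$ at rate $n$. It moves from $1$ to $3$ or from $2$ to $4$, and then alternates between $3$ and $4$. The second class does the same with the two pairs of nodes exchanged.

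Look for equilibria with handoff rate $h$ at nodes $1,2$ and $h'$ at nodes $3,4$. With $\zeta(h)=h\,t_3(n,h,1)$, the equations are
$$h-\beta\zeta(h)=\beta n\,s_3(n,h',1)$$
and the same relation with $h$ and $h'$ exchanged. Since $0\le\zeta'\le1$, they can be written $h=F(h')$, $h'=F(h)$, where $F$ is continuous, bounded and nonincreasing.

For $n>1/3$, relation (4) gives $F(\beta)=\beta$ and
$$F'(\beta)=-\frac{\beta\zeta'(\beta)}{1-\beta\zeta'(\beta)} .$$
Here $\zeta'=t(1-\tau)$. By Lemma 2, as $n\downarrow1/3$,
$$\beta\zeta'(\beta)\longrightarrow\beta(1-\beta^4)=130/243>1/2 .$$
For $n$ slightly above $1/3$, the bounded function $F\circ F$ thus has slope greater than $1$ at $\beta$. It therefore has another fixed point $h>\beta$. The pairs $(\beta,\beta)$, $(h,F(h))$ and $(F(h),h)$ give three equilibrium points.

### 4.3. Amplification along deterministic routes

To reach the exact threshold, networks are now assembled node by node. All classes have the same mobility $\beta\in(0,1]$ and deterministic routes.

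The *load* that class $r$ offers to a node is its arrival rate there, in the units of (2), divided by $\nu_r$. A class with occupancy $x_{j,r}$ at node $j$ offers the load $\beta x_{j,r}$ to its next node. At equilibrium, an uncontrolled node of capacity $c$ and total offered load $\ell$ turns loads into occupancies by multiplying them by $1\wedge(c/\ell)$. This follows from (4) with $s=t$, and holds whatever the speeds. At a node where all speeds are $1$, the occupancies are given by the map $\psi$ of Lemma 3.

*Circuits.* A *stream* is a set of classes whose routes have been specified up to some node. Its load is the total load that these classes offer to what follows. A *circuit* transforms input streams into output streams by finitely many operations of two kinds:

- split a stream in fixed proportions, merge two streams, or end the routes of a stream;
- create a node and send through it some of the streams, as handoffs, and possibly a new class whose route starts there. Each of them leaves as a separate stream.

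To split a stream, replace each of its classes by two classes with the same past route, and divide the arrival rate between them. The total rates at earlier nodes do not change. A circuit is thus realized by finitely many classes, and each of them visits nodes in their order of creation.

A *signal* is a finitely supported positive measure $\xi=\sum_j\ell_j\delta_{u_j}$ on $\mathbb R$. It stands for streams with loads $\ell_j(1+u_j\varepsilon+o(\varepsilon))$ as $\varepsilon\to0$. The $u_j$ are its *levels*. Streams of equal level can be merged and split freely.

A circuit *converts* $\xi$ into $\xi'$ if it has an equilibrium state which is a $C^1$ function of the input loads near $(\ell_j)$ and has two properties:

- the input $\xi$ yields the output $\xi'$;
- each node is either not full, or overloaded with a positive handoff rate.

Write $\xi\to_g\xi'$ if such a conversion is possible with all speeds equal to $1$ and guard levels at most $g$. The following rules hold.

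**(R1)** Conversions can be composed and added, by placing circuits in series or in parallel.

**(R2)** On both sides of a conversion, all masses can be multiplied by a positive constant, by scaling capacities and arrival rates. All levels can be multiplied by a nonzero constant, by scaling $\varepsilon$.

**(R3)** Mass can be discarded. Mass at level $0$ can be created, by starting a class at a node of large capacity.

**(R4)** For $b\ge1$, one has $\delta_u\to_0b\,\delta_{u/b}$, by merging with $(b-1)\delta_0$.

**(R5)** For any data admitted in (6), with $\mathcal L$ denoting the law, one node of capacity $d$ gives
$$h\,\mathcal L(U)\ \to_g\ \beta ht\,\mathcal L(U-\tau\mathbb EU)+\beta ns\,\delta_{-\sigma\mathbb EU}.$$

**Lemma 4.** *If $\xi$ has mass outside $0$, then for every signal $\xi'$ there is $\ell>0$ such that $\xi\to_0\ell\xi'$.*

*Proof.* Let $S$ be the set of $u$ such that $\delta_1\to_0\ell\delta_u$ for some $\ell>0$. By (R1)–(R3), it suffices to show that $S=\mathbb R$. The set $S$ contains $0$ and $1$ and is closed under multiplication.

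Let $u_1,u_2\in S$ and $0<\theta<1$. Then $\delta_1$ can be converted into a multiple of $(1-\theta)\delta_{u_1}+\theta\delta_{u_2}$. By (R5) with $n=0$, an uncontrolled node subtracts the mean from all levels, so $\theta(u_1-u_2)\in S$. Hence $S$ contains $(-1,1)$, and then a number greater than $1$. It follows that $S=\mathbb R$. □

The next proposition shows that above the threshold, the loss factor $\ell$ can be removed. It uses Pólya's theorem [4, Theorem 56] in the following form: if a real Laurent polynomial $W$ is positive on $(0,\infty)$, then $(1+X)^kW(X)$ has nonnegative coefficients for some integer $k\ge0$.

**Proposition 2** (Amplification). *If $\beta>\beta^*(g)$, then $\xi\to_g\xi'$ for all signals $\xi,\xi'$ such that $\xi$ has mass outside $0$.*

*Proof.* It suffices to find a signal $\chi$, with mass outside $0$, such that $\chi\to_g2\chi$. Indeed, this conversion can be iterated as often as needed between two applications of Lemma 4.

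*Step 1: finitely many conversions.* By Lemma 4, $\delta_1\to_0\ell\delta_2$ for some $\ell>0$. Fix $p_0\ge1$ with $\ell2^{p_0}\ge2$.

Write $M_p(\xi)=\int|u|^p\,\xi(du)$. For every $p\ge1$, one has $\beta K_g(p)>1$, so (R5) provides a conversion that strictly increases $M_p$. By continuity in $p$ and compactness, there are finitely many conversions $\xi_j\to_g\xi_j'$ and some $\eta>0$ such that
$$\max_j\frac{M_p(\xi_j')}{M_p(\xi_j)}\ge1+\eta,\qquad1\le p\le p_0. \tag{12}$$
Add to each conversion its image under $u\mapsto-u$, and delete the atoms at $0$ by (R3). The signals become symmetric, and the ratios do not change.

*Step 2: reduction to polynomials.* Choose an integer $k$ such that $b=2^{1/k}$ satisfies $b^{2p_0}<1+\eta$. Keeping the masses, round the absolute values of the levels to integer powers of $b$, upward in $\xi_j$ and downward in $\xi_j'$. The conversions remain valid by (R3) and (R4). Each ratio in (12) is divided by at most $b^{2p_0}$, so the maximum is still greater than $1$.

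Encode the signal $\sum_e\ell_e(\delta_{b^e}+\delta_{-b^e})$ by the Laurent polynomial $P(X)=\sum_e\ell_eX^e$. Its $p$th moment is $2P(b^p)$. By (R1) and (R2), a conversion can be multiplied by any Laurent polynomial with nonnegative coefficients. Add to the list the two conversions
$$1\to_g bX^{-1},\qquad 1\to_g\ell X^k,$$
which come from (R4) and from $\delta_1\to_0\ell\delta_2$. Write the complete list as $P_j\to_gQ_j$, $1\le j\le J$.

The function $\rho=\max_jQ_j/P_j$ is continuous on $(0,\infty)$. It exceeds $1$ on $[b,b^{p_0}]$ by the above. The two added conversions show that it exceeds $1$ on $(0,b)$ and on $[b^{p_0},\infty)$, and that it tends to infinity at both ends. Hence $\inf\rho>1$.

*Step 3: a signal that doubles.* Choose an integer $L$ with $(\inf\rho)^L>2J$. Put $P=\prod_jP_j$ and $\widetilde Q_j=Q_j\prod_{i\ne j}P_i$. Then $P\to_g\widetilde Q_j$. Replacing one factor at a time gives $P^L\to_g\widetilde Q_j^{\,L}$, and summing over $j$ gives
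$$JP^L\to_g\sum_j\widetilde Q_j^{\,L}. \tag{13}$$
The Laurent polynomial $W=\sum_j\widetilde Q_j^{\,L}-2JP^L$ is at least $(\rho^L-2J)P^L>0$ on $(0,\infty)$. By Pólya's theorem, $(1+X)^{k'}W$ has nonnegative coefficients for some $k'$.

Let $\chi=J(1+X)^{k'}P^L$. Multiplying (13) by $(1+X)^{k'}$ gives
$$\chi\to_g2\chi+(1+X)^{k'}W,$$
and the last term can be discarded. □

### 4.4. Multiple equilibrium points

An amplifier is now placed in a feedback loop. Define
$$T(w)=\frac{\beta}{1+w},\qquad\Lambda(w)=T\big(\beta T(\beta T(w))\big),\qquad \ell_0=\Lambda(1),\qquad u_0=\frac{\Lambda'(1)}{\Lambda(1)}\ne0 .$$

**Lemma 5** (Closing the loop). *Suppose that a circuit converts $\ell_0\delta_{u_0}$, carried by calls of speed $M$, into $\delta_2$. By adding five uncontrolled nodes, it can be completed into a network with finite deterministic routes and two stable equilibrium points. Apart from the input calls, the added classes have speed $1$.*

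*Proof.* A *relay* is an uncontrolled node of capacity $1$ at which the routes of an incoming stream end and a new class of load $1$ starts. If the incoming load is $w>0$, the node is overloaded and the new class leaves with load $T(w)$. A *limiter* is an uncontrolled node crossed by a single class. If its capacity is $c$, it turns the load $w$ into $\beta(w\wedge c)$.

After the output of the circuit, place in series a relay, a limiter of capacity $T(1-\varepsilon)$, a second relay, a limiter of capacity $T(\beta T(1+\varepsilon))$, and a third relay. Since $T$ is decreasing, this chain turns the load $w$ into $\Lambda(\bar w)$, where $\bar w$ is the point of $[1-\varepsilon,1+\varepsilon]$ nearest to $w$. Give speed $M$ to the calls that start at the third relay, and use them as the input of the circuit. No route visits a node twice.

For the input loads $\Lambda(1\pm\varepsilon)$, the output loads of the circuit are $w^\pm=1\pm2\varepsilon+o(\varepsilon)$. Fix $\varepsilon>0$ so small that $w^-<1-\varepsilon$ and $w^+>1+\varepsilon$, and that the nodes of the circuit keep their status. The chain then turns $w^\pm$ back into $\Lambda(1\pm\varepsilon)$. This gives two equilibrium points $x^\pm$. At $x^-$ the first limiter is overloaded and the second is not full. At $x^+$ the reverse holds.

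It remains to check stability at either point. The overloaded limiter has only one coordinate, which vanishes on $E$. Order the other nodes along the loop, starting just after this limiter. In this order, $DG$ restricted to $E$ is block triangular.

The diagonal block of a node which is not full is $-\operatorname{diag}(\nu_r)$. For a full node $i$, the block acts on vectors with zero sum by
$$v\longmapsto\Big(b_r\sum_{r'}\nu_{r'}v_{r'}-\nu_rv_r\Big)_r,\qquad b_r=n_{i,r}\,\partial_ds+h_{i,r}\,\partial_dt .$$
By Lemma 1(b) and (4), $(b_r)$ is a probability vector. The block is therefore the forward operator of the finite Markov process that, at rate $\nu_r$, replaces its state $r$ by a sample from $(b_r)$. This process has a single recurrent class, so the eigenvalues on vectors with zero sum have negative real parts. □

**Theorem 2** (Sharpness of the threshold). *If $\beta^*(g)<\beta\le1$, there is a homogeneous network with mobility $\beta$, guard levels at most $g$ and finite deterministic routes, which has two stable equilibrium points. Such values of $\beta$ exist exactly when $g>1/2$.*

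*Proof.* Proposition 2 gives $\ell_0\delta_{u_0}\to_g\delta_2$. Apply Lemma 5 with $M=1$. The last assertion is Proposition 1(a) and (b). □

When speeds differ, a fast class can occupy very few channels and still affect the acceptance probabilities at a guarded node. One such node then suffices as an amplifier.

**Theorem 3** (One guarded node). *Let $g>0$ and $\beta\in(0,1]$. There is a network with finite deterministic routes and two stable equilibrium points in which:*

- *one node has guard level $g$ and all other nodes are uncontrolled;*
- *every class has mobility $\beta$, and all classes but one have speed $1$.*

*Proof.* Let $\theta=1/M\in(0,1]$. A node with guard level $g$ receives three kinds of traffic:

- the input stream, of speed $M$ and load $\theta w$, hence of rate $w$;
- a constant stream of handoffs, of speed $1$ and load $1$;
- a new class, of speed $1$ and load $1$.

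Only the new class continues after this node. Write $s,t$ for the acceptance probabilities at $(1,1+w,d)$, and $s_0,t_0$ for their values at the overloaded triple $(1,2,1)$. Give the node the capacity $c=s_0+(1+\theta)t_0$.

For $(w,d)$ near $(1,1)$, the occupancies $(\theta wt,\,t,\,s)$ have total departure rate $wt+t+s=d$, by (4). They form an equilibrium state of the node as soon as
$$s+t+\theta wt=c. \tag{14}$$
This holds at $w=d=1$. The left-hand side of (14) equals $d-(1-\theta)wt$. At $w=d=1$, relation (4) gives $\partial_ds+2\partial_dt=1$, so $\partial_dt\le1/2$ by Lemma 1(b). The derivative of the left-hand side in $d$ is thus at least $1/2$.

For each $\theta\in[0,1]$, equation (14) therefore defines a smooth function $d(w)$ near $w=1$. Let $v_\theta$ be the derivative of $\log s$ along this curve at $w=1$. It is continuous in $\theta\in[0,1]$. For $\theta=0$, the sum $s+t$ is constant along the curve, so $\dot s=0$ would force $\dot t=0$. Lemma 1(c) then gives $v_0\ne0$.

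For $\theta>0$, the node converts $\theta\delta_1$ into $\beta s_0\delta_{v_\theta}$. After scaling as in (R2), it converts $\ell_0\delta_{u_0}$ into
$$M\ell_0\beta s_0\,\delta_{u_0v_\theta}.$$
For large $M$, rules (R3) and (R4) move this mass to the level $u_0v_0/2$. Lemma 4 then converts it into $\ell M\ell_0\beta s_0\,\delta_2$, with $\ell>0$ independent of $M$. Choose $M$ so that this mass is at least $1$, discard the excess, and apply Lemma 5. The calls of speed $M$ form a single class, whose route consists of the third relay and the guarded node. □

**Corollary 1** (Slow mixing). *For each network of Theorems 2 and 3, there is $\eta>0$ such that, for large $N$, the total variation mixing time of $\overline X^N$ is at least $e^{\eta N}$.*

*Proof.* Apply Proposition A.1 to disjoint neighborhoods of the two stable points. Up to time $e^{\eta N}$, the laws of the processes started near these two points are at total variation distance at least $1-2e^{-\eta N}$. □

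## APPENDIX

The jump rates are discontinuous where a node is full, and the stable points lie on that boundary. The proof below removes the discontinuity from the drift by the classical device of a perturbed test function, and then uses an exponential drift bound.

**Proposition A.1.** *Let $x^*$ be a stable equilibrium point and $\mathcal V$ a neighborhood of $x^*$. There are $\eta>0$ and a neighborhood $\mathcal V'$ of $x^*$ such that, for large $N$ and every initial state in $\mathcal V'$,*
$$\mathbb P\big(\overline X^N\text{ leaves }\mathcal V\text{ before time }e^{\eta N}\big)\le e^{-\eta N}.$$

*Proof.* Let $\Omega$ be the generator of $\overline X^N$. The jumps have size $O(1/N)$ and their total rate is $O(N)$. Shrink $\mathcal V$ to a small ball. On this ball, for large $N$, the nodes outside $O$ accept every call. For $i\in O$, the quantities $h_i$, $d_i$ and $n_i+h_i-d_i$ are bounded below by a positive constant. All estimates below are uniform on $\mathcal V$ and in $N$.

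For $i\in O$, let $m_i$ be the number of free channels at node $i$. It increases by one at rate $Nd_i(x)$ and decreases by one at rate $Na(m_i)$. Here $a$ is the death rate of node $i$ in state $x$, with $a(0)=0$. Put $\varrho=(1+\sum_{i\in O}m_i)/N$.

One has $\Omega x_{i,r}=G_{i,r}(x)$ for $i\notin O$. For $i\in O$, one has $\Omega x_{i,r}=G_{i,r}(x)+f_{i,r}(m_i,x)$, where
$$f_{i,r}(m,x)=n_{i,r}\big(\phi_{g_i}(m)-s_i(x)\big)+h_{i,r}(x)\big(\mathbb 1_{\{m\ge1\}}-t_i(x)\big)$$
and $s_i,t_i$ are given by (3). This function has mean zero under the law $\pi$ associated with node $i$ in state $x$. Define $w_{i,r}(0,x)=0$ and
$$w_{i,r}(m+1,x)-w_{i,r}(m,x)=\Delta(m):=\frac1{d_i(x)\pi(m)}\sum_{k>m}\pi(k)f_{i,r}(k,x).$$
By (1),
$$d_i(x)\Delta(m)-a(m)\Delta(m-1)=-f_{i,r}(m,x),\qquad m\ge0, \tag{A.1}$$
the second term being absent for $m=0$. For $m\ge\lceil g_i\rceil$, the value of $\Delta(m)$ does not depend on $m$, because the tail of $\pi$ is geometric and $f_{i,r}$ is constant on it. Hence $\Delta$ and its gradient in $x$ are bounded, and $|w_{i,r}|+|\nabla_xw_{i,r}|\le Cm$.

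Let $Y_{i,r}=x_{i,r}-x^*_{i,r}+w_{i,r}(m_i,x)/N$, with $w_{i,r}=0$ for $i\notin O$. Then $Y=x-x^*+O(\varrho)$, and the jumps of $Y$ are $O(1/N)$. By (A.1), the changes in $m_i$ cancel the term $f_{i,r}$ in the drift. The changes in the second argument of $w_{i,r}$ contribute $O(\varrho)$. Therefore $\Omega Y=G(x)+O(\varrho)$.

Let $H$ be the linear map equal to $DG(x^*)$ on $E$ and to minus the identity on $E^\perp$. Since $x-x^*$ is within $O(\varrho)$ of $E$,
$$\Omega Y=HY+O(|Y|^2+\varrho).$$
The eigenvalues of $H$ have negative real parts. There are thus an inner product and some $\omega>0$ such that $\langle v,Hv\rangle\le-\omega\langle v,v\rangle$ for all $v$. Put $V=\langle Y,Y\rangle$. For $\varepsilon$ small enough,
$$\Omega V\le-\omega V+C\varrho\qquad\text{when }V\le\varepsilon .$$

Choose $\varepsilon$ small, and then $\delta>0$ small compared with $\varepsilon$. Let $\mathcal W$ be the set of states of $\mathcal V$ at which each of the functions
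$$Z=V/\varepsilon\qquad\text{and}\qquad Z=m_i/(\delta N),\quad i\in O,$$
is less than $1$. On $\mathcal W$, one has $|x-x^*|\le C(\sqrt\varepsilon+\delta)$. The process can therefore leave $\mathcal W$ only at a state of $\mathcal V$ where some $Z$ is at least $1$.

Each $Z$ has jumps $O(1/N)$. For large $N$, there is $\omega'>0$, independent of $N$, such that $\Omega Z\le-\omega'$ on $\mathcal W\cap\{Z\ge1/2\}$. For the first function this follows from the bound on $\Omega V$. For the others, it follows from $\Omega m_i=N(d_i-n_i-h_i)$ when $m_i\ge g_i+1$. For $0<\theta\le1$, Taylor's formula gives
$$\Omega e^{\theta NZ}\le Ne^{\theta NZ}\big(\theta\,\Omega Z+C\theta^2\big).$$
Fix $\theta$ so small that the right-hand side is nonpositive on $\mathcal W\cap\{Z\ge1/2\}$. Then $\Omega e^{\theta NZ}\le CNe^{\theta N/2}$ on all of $\mathcal W$.

Since $m_i/N$ and $|Y|$ are $O(|x-x^*|)$, every $Z$ is at most $1/2$ on some neighborhood $\mathcal V'$ of $x^*$. Start in $\mathcal V'$ and apply Dynkin's formula to $\sum_Ze^{\theta NZ}$, stopped on leaving $\mathcal W$. This gives
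$$\mathbb P\big(\overline X^N\text{ leaves }\mathcal W\text{ before time }e^{\eta N}\big)\le C\big(1+Ne^{\eta N}\big)e^{-\theta N/2}.$$
The choice $\eta=\theta/5$ completes the proof. □

## REFERENCES

[1] Antunes, N., Fricker, C., Robert, P. and Tibi, D. (2006). Analysis of loss networks with routing. *Ann. Appl. Probab.* **16** 2007–2026.

[2] Antunes, N., Fricker, C., Robert, P. and Tibi, D. (2008). Stochastic networks with multiple stable points. *Ann. Probab.* **36** 255–278.

[3] Gibbens, R. J., Hunt, P. J. and Kelly, F. P. (1990). Bistability in communication networks. In *Disorder in Physical Systems*. Oxford Univ. Press.

[4] Hardy, G. H., Littlewood, J. E. and Pólya, G. (1952). *Inequalities*, 2nd ed. Cambridge Univ. Press.

[5] Haring, G., Marie, R., Puigjaner, R. and Trivedi, K. (2001). Loss formulas and their application to optimization for cellular networks. *IEEE Trans. Veh. Technol.* **50** 664–673.

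[6] Hong, D. and Rappaport, S. S. (1986). Traffic model and performance analysis for cellular mobile radio telephone systems with prioritized and nonprioritized handoff procedures. *IEEE Trans. Veh. Technol.* **35** 77–92.

[7] Hunt, P. J. and Kurtz, T. G. (1994). Large loss networks. *Stochastic Process. Appl.* **53** 363–378.

[8] Olesker-Taylor, S. (2020). Metastability in loss networks with dynamic alternative routing. arXiv:2008.08691.

[9] Puhalskii, A. A. (2022). On the metastability of a loss network with diminishing rates. arXiv:2201.03273.

[10] Ramjee, R., Towsley, D. and Nagarajan, R. (1997). On optimal call admission control in cellular networks. *Wireless Networks* **3** 29–41.

[11] Tibi, D. (2010). Metastability in communication networks. arXiv:1002.0796.

[12] Turgut, S. (2007). Necessary and sufficient conditions for the trumping relation. arXiv:0707.0444.

[13] Zachary, S. and Ziedins, I. (2009). Loss networks. arXiv:0903.0640.
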